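\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}

\title{Depth Separation for Incremental Learning:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From a small enough initialization, gradient flow on a deep linear model learns large coordinates before small ones. The depth separation theorem of Gissin, Shalev-Shwartz and Daniely says that ``small enough'' means exponentially small at depth $2$ and polynomially small at greater depths. We give a short proof that compares two trajectories at a single time and treats all depths at once. It yields three of the four published inequalities with their exact constants, and a corrected form of the fourth. A correction is unavoidable: we show that the fourth inequality is false at depths $3$ and $4$. By a separate argument, we prove it as published at every depth from $5$ on.
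\end{abstract}

\section{Introduction}

One explanation for the generalization of overparameterized models is that training visits simple hypotheses before complex ones. In linear networks this can be made precise. \citet{saxe2013} show that strong modes are learned faster than weak ones, and \citet{gidel2019} show that the modes are learned one by one as the initialization vanishes. \citet{gissin2020} ask how small a nonzero initialization must be for this to happen. Their main result, Theorem~2 of their paper, bounds the threshold from above and below, once for depth $N=2$ and once for $N\ge3$. Their proof writes two hitting times as integrals, splits one of them, runs separate chains of estimates for necessity and sufficiency, and integrates in each of the four resulting cases.

Later work treats richer settings. \citet{chou2020} give convergence times for gradient descent at every depth, and \citet{li2020} find a similar contrast between depths in matrix factorization. \citet{berthier2023}, \citet{pesme2023} and \citet{berthier2026} describe whole trajectories in the limit of vanishing initialization, for two-layer diagonal networks and for mirror flows. \citet{zhao2026} do so for deep diagonal networks, explaining activation times as a distance divided by a speed. We know of no other proof of the finite-initialization bounds of Gissin et al., and of no earlier correction to them.

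We obtain these bounds without hitting-time integrals. The main observation is that a coordinate with an $r$ times larger target reaches every level at least $r$ times sooner. In the mirror coordinate, necessity and sufficiency then take one line each, and the depth enters only in a final substitution. The mirror coordinate is standard \citep{woodworth2020,pesme2023}, as is the comparison of scalar differential equations. Our bounds on the residuals are those used by Gissin et al., which is why the constants agree.

The published theorem cannot be proved word for word, because its upper bound for deep models is false when $N=3$ or $N=4$. Theorem~\ref{thm:main} gives everything that the original argument establishes, including the depth separation for all $N\ge 3$. Theorem~\ref{thm:published}, which is not needed for the separation, settles the remaining inequality at every depth. Together they prove the published statement in full for $N=2$ and $N\ge5$. For $N=3,4$ they prove its lower bound, and its upper bound up to an absolute constant factor.

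\section{Dynamics of the Toy Model}

We first recall the model, and then choose a coordinate in which the depth disappears from the speeds.

\subsection{Preliminaries}

The toy model of depth $N\ge2$ is a linear predictor with coefficients $\sigma_k=w_k^N$, where $w_k\ge0$. Given a nonnegative target $\sigma^*$, it is trained by gradient flow on
\[
\ell_N(w)=\frac1{2N^2}\sum_k\big(w_k^N-\sigma_k^*\big)^2 ,
\]
starting from $\sigma_k(0)=\sigma_0>0$ for all $k$. Since $\dot w_k=\frac1N w_k^{N-1}(\sigma_k^*-\sigma_k)$, the chain rule gives
\begin{equation}\label{eq:flow}
\dot\sigma_k=\sigma_k^{1+a}(\sigma_k^*-\sigma_k),\qquad a=1-\frac2N .
\end{equation}
If $\sigma_0<\sigma_k^*$, then $\sigma_k$ is strictly increasing and tends to $\sigma_k^*$.

\subsection{Gradient Flow in the Mirror Coordinate}

Fix two coordinates with $\sigma_i^*>\sigma_j^*>\sigma_0$, and write
\[
x=\frac{\sigma_i}{\sigma_j^*},\qquad y=\frac{\sigma_j}{\sigma_j^*},\qquad
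r=\frac{\sigma_i^*}{\sigma_j^*}>1,\qquad \varepsilon=\frac{\sigma_0}{\sigma_j^*}.
\]
Fix also a level $s\in(0,1)$, and let $g(u)=u(u/s)^a$. After a change of the unit of time, \eqref{eq:flow} becomes
\[
\dot x=g(x)(r-x),\qquad \dot y=g(y)(1-y),\qquad x(0)=y(0)=\varepsilon .
\]
The mirror coordinate is the increasing function $L$ with $L'=1/g$ and $L(s)=0$:
\[
L(u)=\log\frac us\quad(N=2),\qquad\qquad L(u)=\frac{1-(s/u)^a}{a}\quad(N\ge3).
\]

\begin{lemma}\label{lem:speed}
$L(x)$ moves at speed $r-x$ and $L(y)$ moves at speed $1-y$. Moreover, for all $t\ge0$,
\[
x(t)\ge x(t/r)\ge y(t).
\]
\end{lemma}

\begin{proof}
The speeds follow from the chain rule, and $x(t)\ge x(t/r)$ because $x$ increases. The function $\tilde x(t)=x(t/r)$ starts at the same point as $y$ and has derivative $g(\tilde x)(1-\tilde x/r)$. Whenever $\tilde x=y$ this is strictly larger than $\dot y$, so $y$ never overtakes $\tilde x$.
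\end{proof}

\section{Incremental Learning}

Two coordinates are learned in separate phases if the larger is nearly fitted while the smaller is still small. From now on, $s\in(0,\frac14)$ and $f\in(\frac34,1)$.

\begin{definition}[\citealp{gissin2020}]
The learning of $\sigma_i,\sigma_j$ is \emph{$(s,f)$-incremental} if, at some time $t\ge0$, both $\sigma_j(t)\le s\sigma_j^*$ and $\sigma_i(t)\ge f\sigma_i^*$. The largest $\sigma_0$ for which this happens is denoted $\sigma_0^{th}$.
\end{definition}

\begin{theorem}\label{thm:main}
For all $r>1$, $s\in(0,\frac14)$ and $f\in(\frac34,1)$,
\begin{align*}
s\sigma_j^*\Big(\frac s{rf}\Big)^{\frac1{(1-f)(r-1)}}
&\le\sigma_0^{th}\le
s\sigma_j^*\Big(\frac s{rf}\Big)^{\frac{1-s}{r-1}} && N=2,\\
s\sigma_j^*\Big(\frac{(1-f)(r-1)}{1+(1-f)(r-1)}\Big)^{\frac N{N-2}}
&\le\sigma_0^{th}\le
s\sigma_j^*\Big(\frac{r-1}{r-1+\kappa(1-s)}\Big)^{\frac N{N-2}} && N\ge3,
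\end{align*}
where $\kappa=1-\big(\frac s{rf}\big)^{1-2/N}$.
\end{theorem}

\begin{proof}
Learning is not incremental if $\varepsilon\ge s$, so let $\varepsilon<s$ and let $T$ be the time at which $y=s$. Since $x$ and $y$ increase, learning is incremental exactly when $x(T)\ge rf$. By time $T$, $L(y)$ has covered the distance $D=-L(\varepsilon)$ at a speed between $1-s$ and $1$, so $(1-s)T\le D\le T$.

\emph{Necessary condition.} The gap $L(x)-L(y)$ starts at $0$ and has derivative $r-1-(x-y)\le r-1$. At time $T$ it equals $L(x(T))$. So if $x(T)\ge rf$, then
\[
L(rf)\le(r-1)T\le\frac{r-1}{1-s}\,D .
\]

\emph{Sufficient condition.} Since $x(T/r)\ge y(T)=s$, we have $L(x)\ge0$ already at time $T/r$. If $x(T)<rf$, then $L(x)$ has speed above $r(1-f)$ until time $T$, so
\[
L(rf)>r(1-f)(T-T/r)\ge(1-f)(r-1)\,D .
\]

Thus $D\ge\frac{(1-s)L(rf)}{r-1}$ is necessary and $D\ge\frac{L(rf)}{(1-f)(r-1)}$ is sufficient. As $x(T)$ is continuous in $\varepsilon$, a largest incremental initialization exists. For $N=2$, substitute $\varepsilon=se^{-D}$ and $L(rf)=\log\frac{rf}s$. For $N\ge3$, substitute $\varepsilon=s(1+aD)^{-1/a}$ and $aL(rf)=\kappa$, using $\kappa<1$ in the lower bound.
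\end{proof}

For fixed $s,f,N$ and $r\to1$, the theorem says that $\sigma_0^{th}/\sigma_j^*$ is $e^{-\Theta(1/(r-1))}$ at depth $2$ and $\Theta\big((r-1)^{N/(N-2)}\big)$ at depth $N\ge3$. This is the depth separation.

\section{The Published Upper Bound for Deep Models}

Three of the inequalities in Theorem~\ref{thm:main} are exactly those of \citet{gissin2020}. They state the fourth with $1$ in place of $\kappa$:
\begin{equation}\label{eq:published}
\sigma_0^{th}\le s\sigma_j^*\Big(\frac{r-1}{r-s}\Big)^{\frac N{N-2}} .
\end{equation}
The last step of their Appendix~A omits the negative term $-(rf\sigma_j^*)^{-(1-2/N)}$ from the smaller side of a necessary condition. This makes the condition stricter, so the step is not valid. Keeping the term gives the bound in Theorem~\ref{thm:main}. Since $\kappa>1-3^{-1/3}$ and $\frac N{N-2}\le3$, the two bounds differ by at most an absolute constant factor.

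It remains to decide whether \eqref{eq:published} is nevertheless true.

\begin{theorem}\label{thm:published}
If $N\ge5$, then \eqref{eq:published} holds for all $r>1$, $s\in(0,\frac14)$ and $f\in(\frac34,1)$. For each of $N=3$ and $N=4$, it fails on a nonempty open set of these parameters.
\end{theorem}

For example, it fails at $N=3$, $r=2$, $s=\frac1{20}$, $f=\frac45$. The proof, given in Appendix~\ref{app:published}, starts the flow at the right-hand side of \eqref{eq:published} and determines which coordinate reaches its level first. Some numerical constants are needed, because the change between depths $4$ and $5$ depends on the cutoffs $\frac14$ and $\frac34$ in the definition.

\section{Conclusion}

In the mirror coordinate, incremental learning is a matter of starting far enough from the level $s$. As $r\to1$, the required distance is of order $1/(r-1)$ at every depth. Depth determines how this distance translates into an initialization: through an exponential when $N=2$, and through a power when $N\ge3$. The separation found by Gissin et al.\ therefore stands, with one bound amended at depths $3$ and $4$.

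\appendix

\section{Proof of Theorem \ref{thm:published}}\label{app:published}

\begin{theorem*}
If $N\ge5$, then \eqref{eq:published} holds for all $r>1$, $s\in(0,\frac14)$ and $f\in(\frac34,1)$. For each of $N=3$ and $N=4$, it fails on a nonempty open set of these parameters.
\end{theorem*}

\begin{proof}
Here we compare exact hitting times, as \citet{gissin2020} do. Put
\[
p=1/a,\qquad V=(s/\varepsilon)^a>1,\qquad Z=(rf/s)^a>1,
\]
and describe a level $u$ by $v=1-aL(u)$, so that $u=sv^{-p}$. By Lemma~\ref{lem:speed}, $x$ reaches $rf$ at time $I/a$ and $y$ reaches $s$ at time $J/a$, where
\[
I=\int_{1/Z}^V\frac{dv}{r-u},\qquad J=\int_1^V\frac{dv}{1-u}.
\]
Learning is incremental exactly when $I\le J$, and $J-I$ is continuous and strictly increasing in $V$. Hence \eqref{eq:published} holds if and only if
\[
I\ge J\qquad\text{at}\qquad V=\frac{r-s}{r-1}.
\]
We fix this $V$ from now on. The substitution $\zeta=Zv$, for which $u=rf\zeta^{-p}$, will lead to the concave function
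\[
\Phi(z)=\int_1^z\frac{d\zeta}{1-f\zeta^{-p}}=z-1+\int_1^z\frac{d\zeta}{\zeta^p/f-1},\qquad z\ge1 .
\]

\subsection*{Depth Three}

Here $p=3$. Summing a geometric series and using $3k-1\ge2k$,
\[
z-\Phi(z)\ge1-\sum_{k\ge1}\frac{f^k}{3k-1}\ge 1-\frac12\log\frac1{1-f}=:c .
\]
Therefore $rI=\Phi(ZV)/Z\le V-c/Z$, while $rJ\ge r(V-1)=V-s$. So $I<J$ whenever $sZ=(rfs^2)^{1/3}<c$. This is an open condition, and it holds for every $r>1$ and $f<1-e^{-2}$ once $s$ is small. At $(r,s,f)=(2,\frac1{20},\frac45)$ we have $sZ<0.16$ and $c>0.19$.

\subsection*{Depth Four}

Here $p=2$. At $(r,s,f)=(4,\frac14,\frac34)$ we have $V=\frac54$ and $Z=\sqrt{12}$, and
\begin{align*}
4I&=\int_{1/\sqrt{12}}^{5/4}\frac{16v^2\,dv}{16v^2-1}
=\frac54-\frac1{\sqrt{12}}+\frac18\log\frac{14+8\sqrt3}{3}=1.2398\ldots,\\
4J&=4\int_1^{5/4}\frac{4v^2\,dv}{4v^2-1}=1+\log\frac97=1.2513\ldots
\end{align*}
By continuity, $I<J$ at all nearby parameters, including those with $s<\frac14$ and $f>\frac34$.

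\subsection*{Depth Five and Above}

Now $\frac35\le a<1$ and $1<p\le\frac53$. Write $(r-s)(I-J)=P-Q$, where
\[
P=\int_{1/Z}^1\frac{r-s}{r-u}\,dv,\qquad Q=\int_1^V\frac{(r-1)(r-s)}{(1-u)(r-u)}\,dv .
\]
With $\delta=s/r$ and $\beta=2.9$, we show that $P>1-\beta\delta/Z>Q$.

\emph{The bound on $P$.} For $\zeta=1+h\ge1$, Taylor's theorem gives
\[
\zeta^p/f-1\le\tfrac43(1+h)^{5/3}-1\le\tfrac13\big(1+\tfrac{20}3h+\tfrac{20}9h^2\big)\le\tfrac13(1+6.4h)(1+0.4h).
\]
Since $13.16/1.76>7.4>e^2$, it follows that
\[
\Phi(\beta)-\beta\ge-1+\int_0^{1.9}\frac{3\,dh}{(1+6.4h)(1+0.4h)}=-1+\frac12\log\frac{13.16}{1.76}>0 .
\]
The function $\Phi$ lies below its tangent at $Z$, whose slope is $1/(1-\delta)$. So $\beta<\Phi(Z)+\frac{\beta-Z}{1-\delta}$, which rearranges to
\[
P=\frac{(1-\delta)\Phi(Z)}Z>1-\frac{\beta\delta}Z .
\]

\emph{The bound on $Q$.} Substituting $v=1+\frac{1-s}{r-1}\tau$ gives
\[
1-Q=\int_0^1\Big(1-\frac{(1-s)(r-s)}{(1-u)(r-u)}\Big)d\tau
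=\int_0^1 s\,\frac{v^p-1}{v^p-s}\Big(1+\frac{1-s}{r-u}\Big)d\tau .
\]
The last factor is at least $1+\frac3{4r}$. Let $b=a(r-1)$. Bernoulli's inequality gives $v^p-1\ge(1-s)\tau/b$, and hence $\frac{v^p-1}{v^p-s}\ge\frac\tau{\tau+b}$. By Cauchy--Schwarz,
\[
\int_0^1\frac{\tau\,d\tau}{\tau+b}\ge\frac{\big(\int_0^1\sqrt\tau\,d\tau\big)^2}{\int_0^1(\tau+b)\,d\tau}=\frac8{9(1+2b)} .
\]
Next, the AM--GM and Bernoulli inequalities, together with $a\ge\frac47$, give
\[
r^a(4r+3)\ge7r^{a+4/7}\ge7+(7+4/a)\,b\ge\tfrac12(7+4/a)(1+2b).
\]
Combining these estimates with $Z\ge(3r)^a$,
\[
\frac{Z(1-Q)}\delta\ge\frac{2\cdot3^a\,r^a(4r+3)}{9(1+2b)}\ge\frac{3^a(7+4/a)}9 .
\]
The right-hand side increases for $a\ge\frac35$, since its logarithmic derivative is $\log3-\frac4{a(7a+4)}>0$. At $a=\frac35$ it equals $\frac{41}{27}\,3^{3/5}>\frac{41}{27}\cdot1.93>\beta$.

Thus $Q<1-\beta\delta/Z<P$. So $I>J$, and \eqref{eq:published} holds.
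\end{proof}

\end{document}
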